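# The Riemannian Staircase Can Need √n Levels at Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** SE-Sync estimates $n$ poses in $\mathrm{SE}(d)$ by solving a semidefinite relaxation in low-rank form. Its speed rests on the expectation that the solution has rank close to $d$. We show that this can fail under the method's own Gaussian–Langevin model, even as the noise vanishes, if translations are measured much more precisely than rotations. Let $\kappa$ and $\tau$ be the rotational and translational precisions. On a fixed square grid with diagonal loop closures, every solution of the planar relaxation has rank *exactly* $\sqrt n$, with probability tending to one as $\kappa\to\infty$ and $\tau/\kappa^2\to\infty$. This is the order of the Barvinok–Pataki bound. A two-layer grid gives rank $\sqrt{n/2}+1$ in $\mathrm{SE}(3)$. Both results follow from an analysis of the low-noise limit on every fixed, infinitesimally rigid pose graph, which also yields the limiting probability of exactness. We then prove a result that is uniform in the size of the planar grid. If $n$, $\kappa$ and $\tau/\kappa^3$ exceed a constant, then with high probability the optimal value at rank $r$ falls from about $6n$ to about $5n$, and it does so at ranks of order $\min(\sqrt n,\kappa)$.

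## 1 Introduction

A robot that acts on an estimated map benefits from knowing that the estimate is optimal. Convex relaxation can supply this assurance, provided that the relaxation can be solved at the scale of real maps. The SE-Sync algorithm of Rosen, Carlone, Bandeira and Leonard [1,2] achieves this for pose synchronization. It writes the semidefinite variable as $Y^{\mathsf T}Y$, where $Y$ has $r$ rows, and increases $r$ until it finds a solution. This procedure is the *Riemannian Staircase* [3].

The method is fast when the staircase is short. The authors of [1] expect solutions to have rank only slightly above $d$, whether or not the relaxation is exact, and their experiments fix $r=5$. We ask whether their noise model justifies this expectation: *what is the rank of the solution when the measurements are drawn from that model and the noise is small?*

**Related Work.** Some solution always has rank $O(\sqrt n)$ [4,5]. Factorizations of that order have no spurious second-order critical points for generic costs [6], while smaller ones can have them even if the solution has rank one [7]. For rotations alone, rank $d+O(1)$ suffices at small noise [8]. For poses, exactness holds when the data matrix is close to its noiseless value [1,2], and explicit conditions are available for the complex planar formulation [9]. Examples with a duality gap appear in [10].

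Specially chosen data can force unbounded rank on planar graphs [11,12]. For mean-field spin glasses, which have no planted signal, Hastings [13] predicted rank of order $n^{2/5}$. We know of no earlier lower bound that grows with $n$ under the noise model of [1].

Our vocabulary comes from rigidity theory, in particular stress forms [14] and affine rigidity [15]. Chaudhury, Khoo and Singer [16] used such notions to prove recovery guarantees for the related relaxation without rotational measurements. That noise can push a flat configuration into extra dimensions has been observed in sensor localization [17] and predicted for disordered membranes [18].

**Contribution.** For a fixed rigid pose graph with uniform precisions, we show that the low-noise limit is governed by $\kappa/\sqrt\tau$. We compute the limiting probability of exactness and, under a condition on the stresses, bound the rank from both sides when $\tau\gg\kappa^2$ (Theorem 1). On a grid with diagonal loop closures the two bounds coincide and have order $\sqrt n$ (Theorem 2). On the planar grid, with $\kappa$ large and $\tau\gg\kappa^3$, we also determine up to constants the rank needed to *approximate* the optimal value (Theorem 3). All proofs are in the appendices.

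## 2 Problem formulation

Consider a connected directed graph on $n$ poses $(\underline t_i,\underline R_i)\in\mathrm{SE}(d)$, where $d\ge2$. As in [1], each edge $e=(i,j)$ carries a relative translation with Gaussian noise and a relative rotation with Langevin noise, all independent. We use the same precisions $\tau$ and $\kappa$ on every edge.

A change of body frames preserves these noise laws, as well as all values and ranks below. We may therefore assume $\underline R_i=I$. With $\sigma=\tau^{-1/2}$ and $a_e=\underline t_j-\underline t_i$, the model becomes
$$\tilde t_e=a_e+\sigma\xi_e,\qquad \xi_e\sim N(0,I_d),\qquad \tilde R_e\sim\mathrm{Langevin}(I,\kappa).$$

We write $|\cdot|$ for the Euclidean norm of any array and put $\nu_e=\sqrt\kappa\,|\tilde R_e-I|$. The Langevin density is proportional to $e^{-\nu_e^2/2}$. Hence each moment of $\nu_e$ is bounded for $\kappa\ge1$, and for $d=2$ we have $\mathbb E\nu_e^2\to1$ as $\kappa\to\infty$.

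For $t_i\in\mathbb R^r$ and $Y=(Y_1\cdots Y_n)\in\mathbb R^{r\times dn}$, define
$$F(t,Y)=\sum_{e=(i,j)}\kappa|Y_j-Y_i\tilde R_e|^2+\tau|t_j-t_i-Y_i\tilde t_e|^2 .$$
The data matrix $\tilde Q$ of [1] satisfies $\min_tF(t,Y)=\operatorname{tr}(\tilde QY^{\mathsf T}Y)$.

**Problem 1 (Maximum-likelihood estimation).** Find the minimum $p^*_{\rm MLE}$ of $F$ over $t_i\in\mathbb R^d$ and $Y_i\in\mathrm{SO}(d)$.

**Problem 2 (Semidefinite relaxation).** Find the minimum $p^*_{\rm SDP}$ of $\operatorname{tr}(\tilde QZ)$ over $Z\succeq0$ with diagonal blocks $I_d$.

**Problem 3 (Level $r$ of the staircase).** Find the minimum $p_r^*$ of $F$ over $t_i\in\mathbb R^r$ and $Y_i\in\mathbb R^{r\times d}$ with $Y_i^{\mathsf T}Y_i=I_d$.

Thus $p^*_{\rm MLE}\ge p_d^*\ge p^*_{d+1}\ge\dots\ge p^*_{\rm SDP}$. The relaxation is *exact* if $p^*_{\rm MLE}=p^*_{\rm SDP}$. We use two standard facts.

- **Rank bound [4,5].** We have $p_r^*=p^*_{\rm SDP}$ whenever $r\ge\sqrt{d(d+1)n}$.
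- **Certificate [3].** At a critical point $Y$ of Problem 3, the matrices $\Lambda_i=Y_i^{\mathsf T}(Y\tilde Q)_i$ are symmetric, and $S=\tilde Q-\operatorname{Diag}(\Lambda_i)$ satisfies $YS=0$. Moreover, $Y^{\mathsf T}Y$ solves Problem 2 if and only if $S\succeq0$.

## 3 Folding a pose graph

Call a pose an *observer* if it has an outgoing edge, and fix one observer $o$ as the root. When $\tau$ is large, an observer and the positions it measures behave like a rigid body. A structure made of such bodies may be rigid in $\mathbb R^d$ and still fold in $\mathbb R^r$.

For vectors $u_i\in\mathbb R^d$ and skew-symmetric matrices $\Theta_i$, let
$$D(u,\Theta)_e=u_j-u_i-\Theta_ia_e .$$
The pose graph is (infinitesimally) *rigid* if $D(u,\Theta)=0$ forces all observers to have the same $\Theta_i$.

An array on the edges is a *gradient* if it has the form $(h_j-h_i)_e$. A *fold* assigns a row $y_i\in\mathbb R^{1\times d}$ to each observer, so that $y_o=0$ and $(y_ia_e)_e$ is a gradient. One may think of $h$ as a height in an extra dimension and of $y_i$ as the slope of body $i$. Let $\mathcal F$ be the space of folds. The *bending energy* $\mathcal L(y)$ is the minimum of $\sum_e|y_j-y_i|^2$ over extensions of $y$ to the remaining poses. It is positive definite on $\mathcal F$.

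A *stress* is an element $\omega$ of $\mathcal N=(\operatorname{range}D)^\perp$. Equivalently, $\omega$ is orthogonal to all gradients, and each matrix
$$\Sigma_i(\omega)=\sum_{e=(i,j)}\omega_ea_e^{\mathsf T}$$
is symmetric. For blocks $B_i$ with $d$ columns and any common number of rows, put
$$q_\omega(B)=\sum_i\operatorname{tr}\big(B_i\Sigma_i(\omega)B_i^{\mathsf T}\big),\qquad \mathcal A(B)_e=\tfrac12B_i^{\mathsf T}B_ia_e .$$
Then $\langle\omega,\mathcal A(B)\rangle=\frac12q_\omega(B)$. The array $\mathcal A(B)$ records how tilting by $B$ foreshortens the edges.

Call $\omega$ *inert* if $q_\omega$ vanishes on $\mathcal F$. Let $\mathcal N_0$ be the space of inert stresses and $\mathcal N_1$ its orthogonal complement in $\mathcal N$. Let $P,P_0,P_1$ be the orthogonal projections onto $\mathcal N,\mathcal N_0,\mathcal N_1$. Finally, define two integers:

- $k_-$ is the least $k$ for which $\{P_1\mathcal A(B):B\in\mathcal F^k\}$ has positive measure in $\mathcal N_1$. Here $B\in\mathcal F^k$ means that $B$ has $k$ rows, each a fold. Counting dimensions gives $k_-\dim\mathcal F\ge\dim\mathcal N_1$.
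- $k_+$ is the least codimension of a subspace of $\mathcal F$ on which every $q_\omega$ vanishes.

**Theorem 1 (The low-noise limit).** *Fix a rigid pose graph. Let $\kappa,\tau\to\infty$ with $\kappa/\sqrt\tau\to\lambda\in[0,\infty]$.*

*(i) The probability of exactness tends to $\mathbb P(q_{P\xi}\le\lambda\mathcal L\text{ on }\mathcal F)$, which is read as $1$ if $\lambda=\infty$.*

*(ii) Suppose that $\lambda=0$ and that $q_\omega$ takes both signs on $\mathcal F$ for every nonzero $\omega\in\mathcal N_1$. Then, with probability tending to one, every solution $Z$ of Problem 2 satisfies*
$$d+k_-\le\operatorname{rank}Z\le d+k_+ .$$

Consequently, on a rigid graph, vanishing noise gives exactness for all relative rates of $\kappa$ and $\tau$ if and only if every stress is inert. Otherwise the symmetry $\xi\mapsto-\xi$ shows that the limit in (i) is at most $1/2$ when $\lambda=0$. This is consistent with [1, Proposition 1], whose threshold depends on the weights.

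## 4 The height of the staircase

### 4.1 Computing the rank on a grid

For $s\ge2$, let $\mathcal G_s$ have a pose at each point of $\{0,\dots,s\}^2\times\{0,1\}^{d-2}$. In each of the $s^2$ unit cells, the lowest corner observes all the other corners. We index cells and observers by $x\in\{0,\dots,s-1\}^2$ and take $o=0$. For $d=2$ there are $n=(s+1)^2$ poses, and each observer measures its neighbors to the east, north and northeast.

**Lemma 1 (Folds and stresses of the grid).** *The graph $\mathcal G_s$ is rigid. Its folds are the arrays $y_x=(f_{x_1},g_{x_2},0,\dots,0)$ with $f_0=g_0=0$. The restrictions of the forms $q_\omega$ to $\mathcal F$ are exactly the forms $2f^{\mathsf T}Mg$ with $M\in\mathbb R^{(s-1)\times(s-1)}$.*

The grid therefore folds only along entire rows and columns. Where two folds cross, they change the total angle around the vertex by the inner product of their fold vectors. Noise creates an angle defect at each of the $(s-1)^2$ crossings. To absorb these defects the relaxation must factor a Gaussian matrix, which takes $s-1$ extra dimensions.

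**Theorem 2 (The rank at vanishing noise).** *Fix $d,s\ge2$, and let $\kappa\to\infty$ with $\tau/\kappa^2\to\infty$. With probability tending to one, every solution of Problem 2 on $\mathcal G_s$ has rank exactly $d+s-1$. This equals $\sqrt n$ for $d=2$ and $\sqrt{n/2}+1$ for $d=3$.*

For example, fifty poses in $\mathrm{SE}(3)$ already give rank six. The phenomenon survives a perturbation of the lattice.

**Corollary 1 (Perturbed grids).** *Let $d=2$ and fix $s\ge2$. For all true positions in a neighborhood of those of $\mathcal G_s$, every solution has rank at least $2+(s-1)/2$, with probability tending to one in the same limit.*

### 4.2 Approximating the optimal value

Theorem 2 sends the noise to zero on a fixed graph, and the extra eigenvalues of $Z$ vanish in that limit. One might hope to ignore them at little cost. The next result rules this out, with constants that do not depend on the size of the graph.

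**Theorem 3 (Where the staircase descends).** *For each $\eta\in(0,\frac12)$ there is a constant $C_\eta$ with the following property. Let $d=2$, suppose that $s$, $\kappa$ and $\tau/\kappa^3$ are all at least $C_\eta$, and put*
$$r_*=\min(\sqrt n,\kappa).$$
*Then on $\mathcal G_s$, with probability at least $1-\eta$,*
$$(6-\eta)n\le p_r^*\le p^*_{\rm MLE}\le(6+\eta)n\qquad\text{for all }2\le r\le r_*/C_\eta,$$
$$(5-\eta)n\le p^*_{\rm SDP}\le p_r^*\le(5+\eta)n\qquad\text{for all }r\ge C_\eta r_* .$$

The constants count degrees of freedom. Each cell supplies nine scalar measurements. A planar pose absorbs three of them, and folding absorbs one more.

On this event every solution has rank greater than $r_*/C_\eta$. In particular, $\kappa=\sqrt n$ and $\tau=C_\eta n^{3/2}$ force rank of order $\sqrt n$ on large grids. Within the regime of the theorem, more precise rotational measurements *raise* the required level until it reaches that order.

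## 5 Conclusion

Small random noise does not by itself give the SE-Sync relaxation a low-rank solution. On a bounded-degree grid, the rank can reach the order of the general upper bound, and levels of smaller order can miss almost the entire duality gap.

These results require translations to be much more precise than rotations. For lattice spacing $a$ and noise levels $\sigma_T,\sigma_R$, the condition in Theorem 2 reads $\sigma_T/a\ll\sigma_R^2$. The default simulation parameters of [1] lie outside this regime. We do not know whether the rank grows polynomially in $n$ when both precisions are held fixed.

## Appendix A. A basic identity

For a feasible point $(t,Y)$ at any level, put $U=Y_o$, and $\Delta_i=Y_i-U$ for each observer $i$. Define
$$\rho_e=\sigma^{-1}(t_j-t_i-Y_i\tilde t_e),\qquad w_e=\rho_e+Y_i\xi_e .$$
The translational cost is $|\rho|^2$. For an array of rows $y$ on the observers with $y_o=0$, write $y=y^0+y^1$ with $y^0\in\mathcal F$ and $y^1\perp\mathcal F$.

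**Lemma 2.** *On a rigid pose graph the following hold, with $C$ depending only on the graph and the true positions.*

*(a) $\langle\omega,U^{\mathsf T}w\rangle=q_\omega(\Delta)/(2\sigma)$ for every stress $\omega$.*

*(b) If $y$ is a row of $\Delta$ and $w'$ is the same row of $w$, then $|y^1|\le C\sigma|w'|$.*

*(c) $|U^{\mathsf T}Y_i-I|\le C(\sigma|w|+|\Delta|^2)$ for every observer $i$.*

*Proof.* The array $(\Delta_ia_e+\sigma w_e)_e$ is the gradient of $t-U\underline t$. Orthonormality gives
$$U^{\mathsf T}\Delta_i=\Theta_i-\tfrac12\Delta_i^{\mathsf T}\Delta_i,$$
with $\Theta_i$ skew and $\Theta_o=0$. Pairing the gradient with $U\omega$ gives (a), since $\Sigma_i(\omega)$ is symmetric.

The linear map sending $y$ to $(y_ia_e)_e$ modulo gradients has kernel $\mathcal F$, which gives (b). By rigidity, the map sending $\Theta$ to $(\Theta_ia_e)_e$ modulo gradients is injective on $\{\Theta_o=0\}$, which gives (c). ∎

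## Appendix B. Proof of Theorem 1

The variables $\xi$ and $\nu$ are tight. It therefore suffices to fix $\xi$ outside a null set and prove that the conclusions hold eventually, uniformly over rotational noise with $|\nu|$ below a fixed bound. Constants $C,c>0$ may depend on the graph, on $\xi$ and on that bound.

Let $(t,Y)$ be either a minimizer of Problem 1, or a factor of a solution of Problem 2 together with optimal translations. In both cases it is a critical point, and comparison with the true poses gives $F(t,Y)\le C$. After an orthogonal change of coordinates, write
$$U=\begin{pmatrix}I\\0\end{pmatrix},\qquad Y_i=\begin{pmatrix}A_i\\B_i\end{pmatrix},\qquad \rho_e=\begin{pmatrix}\rho_e^\parallel\\ \rho_e^\perp\end{pmatrix}.$$
For Problem 1 the lower blocks are empty. Let $\alpha$ be the norm of $(A_i-I)$ over observers, and $\beta$ the norm of $(B_i)$ over all poses.

The rotational cost and connectivity give $\alpha,\beta\le C\kappa^{-1/2}$. Lemma 2(c) gives $\alpha\le C(\sigma+\alpha^2+\beta^2)$, so eventually
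$$\alpha\le C(\sigma+\beta^2).\tag{1}$$
Differentiating $F$ in $Y_i$ gives
$$\Lambda_i=-\sigma^{-1}\sum_{e=(i,j)}Y_i^{\mathsf T}\rho_e\tilde t_e^{\mathsf T}+O(\sqrt\kappa).\tag{2}$$

**Step 1: expanding the certificate.** Assume that $\lambda<\infty$, so that $\kappa\sigma\le C$. Assume also that
$$\beta^2\le C\sigma,\qquad |\rho^\perp|^2\le C\kappa\sigma.\tag{3}$$
By (1) and (2), $\Lambda_i=-\sigma^{-1}\Sigma_i(\rho^\parallel)+O(\sqrt\kappa)$. Since $\Lambda_i$ is symmetric, the skew part of $\Sigma_i(\rho^\parallel)$ is $O(\sigma\sqrt\kappa)$. Optimality of $t$ makes $\rho^\parallel$ orthogonal to gradients. Hence $\rho^\parallel$ is within $O(\sigma\sqrt\kappa)$ of the stress $\omega=P\rho^\parallel$, and
$$\Lambda_i=-\sigma^{-1}\Sigma_i(\omega)+O(\sqrt\kappa).\tag{4}$$

Take $y\in\mathbb R^{1\times dn}$ with $y_o=0$, and split its restriction to the observers as $y^0+y^1$. The rotational part of $y\tilde Qy^{\mathsf T}$ equals $\kappa\sum_e|y_j-y_i|^2+O(\sqrt\kappa|y|^2)$. The sum here is at least $\mathcal L(y^0+y^1)$, and also at least $c|y|^2$. The translational part is at least $c\tau|y^1|^2-C|y|^2$.

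Replacing $y^0+y^1$ by $y^0$ in $\kappa\mathcal L$ and in $\sigma^{-1}q_\omega$ costs at most $C\sigma^{-1}|y||y^1|$. The translational part absorbs this up to $C|y|^2$. Thus, for every $\theta\in(0,1]$,
$$ySy^{\mathsf T}\ge(1-\theta)\kappa\mathcal L(y^0)+\sigma^{-1}q_\omega(y^0)+(c\theta\kappa-C\sqrt\kappa)|y|^2.\tag{5}$$

**Step 2: exactness.** Let $Y$ minimize Problem 1. Its row space lies in $\ker S$ and is complementary to $\{y:y_o=0\}$. Exactness is therefore equivalent to nonnegativity of $S$ on the latter space.

If $\lambda=\infty$, then (2) gives $\Lambda_i=o(\kappa)$, while $y\tilde Qy^{\mathsf T}\ge c\kappa|y|^2$. So the relaxation is eventually exact.

If $\lambda<\infty$, then (3) holds trivially. Lemma 2(a) and (1) give $P\rho=-P\xi+O(\sigma)$, so (4) and (5) hold with $\omega=-P\xi$. There are three cases.

- If $\lambda=0$ and $q_{P\xi}\le0$ on $\mathcal F$, then (5) with $\theta=1$ gives exactness.
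- If $\lambda\mathcal L-q_{P\xi}$ is positive definite on $\mathcal F$, then (5) with a small fixed $\theta$ gives exactness.
- If $\lambda\mathcal L(y)<q_{P\xi}(y)$ for some fold $y$, extend $y$ optimally to all poses. Its translational cost is $O(1)$, so (4) gives $\sigma\,ySy^{\mathsf T}\to\lambda\mathcal L(y)-q_{P\xi}(y)<0$. Exactness fails.

These cases cover every $\xi$ when $\lambda=0$. When $\lambda>0$, the uncovered set meets each ray from the origin at most once, so it is null. This proves (i).

**Step 3: bounding the folds.** Now assume the hypotheses of (ii), and let $Y^{\mathsf T}Y$ solve Problem 2. We prove (3) by comparing costs.

For an inert unit stress, $|q_\omega(y)|\le C|y||y^1|$. Apply Lemma 2(a), and use Lemma 2(b) separately on the upper and lower rows of $\Delta$. With (1), this gives
$$|P_0(\rho^\parallel+\xi)|\le C(\sigma+\beta^2+\beta|\rho^\perp|).$$
It follows that
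$$|\rho|^2\ge|P_0\xi|^2+|P_1\rho^\parallel|^2+\tfrac12|\rho^\perp|^2-C(\sigma+\beta^2).\tag{6}$$

Let $O_i=I$ at observers. At other poses, let $O_i$ be an orthogonal matrix nearest to $A_i$. Then $|A_i-O_i|\le C(\sigma+\beta^2)$ for all $i$. The rotational cost $F_{\rm rot}$ splits as $F_{\rm rot}(A)+F_{\rm rot}(B)$. Since $B_o=0$,
$$F_{\rm rot}(Y)\ge F_{\rm rot}(O)-C\sqrt\kappa(\sigma+\beta^2)+c\kappa\beta^2.\tag{7}$$

We next build a competitor. The vectors $P\mathcal A(\hat B)$, over all $k$ and all $\hat B\in\mathcal F^k$, form a convex cone in $\mathcal N_1$. By hypothesis this cone lies in no half-space, so it equals $\mathcal N_1$. Choose $\hat B$ with $P\mathcal A(\hat B)=P_1\xi$, and choose $h$ with $h_j-h_i=\hat B_ia_e$. Also choose $u,\Theta$ with $D(u,\Theta)=(I-P)(\xi-\mathcal A(\hat B))$. Set
$$t_i'=\begin{pmatrix}\underline t_i+\sigma u_i\\ \sqrt\sigma\,h_i\end{pmatrix},\qquad Y_i'=\begin{pmatrix}e^{\sigma\Theta_i}O_i(I-\sigma\hat B_i^{\mathsf T}\hat B_i)^{1/2}\\ \sqrt\sigma\,\hat B_i\end{pmatrix},$$
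with $\Theta_i=0$ and $\hat B_i=0$ away from the observers.

This point is feasible. Its normalized translational residual has upper block $-P_0\xi+O(\sigma)$ and lower block $O(\sqrt\sigma)$. Its cost is therefore at most $|P_0\xi|^2+F_{\rm rot}(O)+C\kappa\sigma$. Comparing with (6) and (7), we obtain for large $\kappa$
$$|P_1\rho^\parallel|^2+|\rho^\perp|^2+\kappa\beta^2\le C\kappa\sigma.\tag{8}$$
In particular, (3) holds.

**Step 4: the rank.** Let $\mathcal F'\subset\mathcal F$ be a subspace attaining $k_+$. By (5) with $\theta=1$, the matrix $S$ is positive definite on $\{y:y_o=0,\ y^0\in\mathcal F'\}$. This space has codimension $d+k_+$. Since $YS=0$, we get $\operatorname{rank}Y\le d+k_+$.

For the lower bound, suppose that along a subsequence $Y$ has $d+k$ rows, with $k<k_-$. By (8) and Lemma 2(b), a further subsequence of $B/\sqrt\sigma$ converges on the observers to some $\bar B\in\mathcal F^k$. Also $P_1\rho^\parallel\to0$ and $\alpha^2/\sigma\to0$. Passing to the limit in Lemma 2(a) gives $P_1\xi=P_1\mathcal A(\bar B)$. By the definition of $k_-$, this occurs only for $\xi$ in a null set. ∎

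## Appendix C. Proofs for Section 4.1

*Proof of Lemma 1.* The array $(y_xa_e)_e$ is the gradient of $h$ exactly when $h$ is affine on the corners of each cell $x$, with slope $y_x$. Cells adjacent in direction $e_k$ share a facet, so their slopes can differ only in entry $k$. This gives the stated form of the folds, and each array of that form clearly has such an $h$.

If $D(u,\Theta)=0$, apply this observation to the rows of $\Theta$. The difference between neighboring $\Theta_x$ is skew and has at most one nonzero column, so it vanishes. Hence $\mathcal G_s$ is rigid.

Testing a stress against the gradient of $u_x=e_1\mathbf 1\{x_1>k\}$ gives $\sum_{x:x_1=k}\Sigma_x^{11}=0$. Likewise $\sum_{x:x_2=k}\Sigma_x^{22}=0$. So on folds $q_\omega=2f^{\mathsf T}Mg$, with $M=(\Sigma_x^{12})_{x_1,x_2\ge1}$.

Suppose a matrix $W$ is orthogonal to every such $M$. Extend it by zero where $x_1x_2=0$, and put $E=e_1e_2^{\mathsf T}+e_2e_1^{\mathsf T}$. Then $(W_xEa_e)_e$ is orthogonal to $\mathcal N$, so it equals some $D(u,\Theta)$. The rows of $\Theta_x+W_xE$ are therefore folds up to constants. Adding the $(1,2)$ and $(2,1)$ entries shows that $W_x$ is a function of $x_1$ plus a function of $x_2$. It vanishes where $x_1x_2=0$, so $W=0$. Hence every $M$ occurs. ∎

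*Proof of Theorem 2.* A nonzero form $2f^{\mathsf T}Mg$ takes both signs, so Theorem 1(ii) applies. All these forms vanish on $\{g=0\}$, so $k_+\le s-1$.

The map $\omega\mapsto M$ is an isomorphism on $\mathcal N_1$. If the rows of $B$ are the folds $(f^l,g^l)$, $l=1,\dots,k$, then
$$\langle\omega,\mathcal A(B)\rangle=\Big\langle M,\sum_{l}f^l(g^l)^{\mathsf T}\Big\rangle .$$
Thus $P_1\mathcal A(B)$ is the image of a matrix of rank at most $k$ under a fixed isomorphism. Singular matrices form a null set, so $k_-\ge s-1$. ∎

For $d=2$ we need two families of local stresses. A *patch* is a $2\times2$ block of cells, that is, a copy of $\mathcal G_2$. We index patches by their roots $x\in\{0,\dots,s-2\}^2$.

**Side stresses.** Suppose the cells with observers $i,i'$ share the side $\{v,v'\}$, and let $z=\underline t_v-\underline t_{v'}$. Put $z$ on $(i,v)$ and $(i',v')$, and put $-z$ on $(i,v')$ and $(i',v)$, ignoring pairs with equal endpoints. This array is orthogonal to gradients and has $\Sigma_i=zz^{\mathsf T}=-\Sigma_{i'}$. It is therefore an inert stress, for any true positions.

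On the lattice these $2s(s-1)$ stresses are linearly independent. Indeed, each shared side is the top or right side of one cell. The diagonal edge of that cell is loaded only by those two sides, in perpendicular directions.

**Corner stresses.** By Lemma 1, $\mathcal G_2$ has a stress with form $2f_1g_1$. Let $\omega_x$ be its translate to patch $x$. Adding a constant row to a fold does not change a stress form, because stresses are orthogonal to gradients. So the form of $\omega_x$ on $\mathcal F$ is
$$2(f_{x_1+1}-f_{x_1})(g_{x_2+1}-g_{x_2}).$$
These $(s-1)^2$ forms are independent. The side and corner stresses together are therefore $3s^2-4s+1$ independent vectors.

*Proof of Corollary 1.* Rigidity is an open condition. Near the lattice, $\mathcal N$ thus varies continuously and has dimension $6s^2-(2(s+1)^2+s^2-3)=3s^2-4s+1$. Heights satisfy one independent linear equation per cell, so $\mathcal F$ also varies continuously and has dimension $2(s-1)$.

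The side stresses remain independent and inert, and their complement in $\mathcal N$ has dimension $(s-1)^2$. At the lattice, Lemma 1 shows that every unit vector in this complement has an indefinite form. By compactness this persists nearby. Theorem 1(ii) applies, with $k_-\ge(s-1)^2/(2(s-1))$. ∎

## Appendix D. Proof of Theorem 3

Fix $b=\lceil100/\eta\rceil$ and divide the cells of $\mathbb Z^2$ into $b\times b$ *tiles*. We choose $\varepsilon>0$ small in terms of $\eta$, and then $C_\eta$ large in terms of both. Constants $K$ and implied constants depend on $\eta$ but not on $\varepsilon$. We discard at most twenty exceptional events. Each has probability at most $\eta/20$, by Markov's or Chebyshev's inequality.

### D.1 Nearly straight folds have nearly low rank

Let $\partial_1,\partial_2$ denote forward differences, and let $\|\cdot\|_*$ denote the nuclear norm.

**Lemma 3.** *Let $f,g$ be $\mathbb R^r$-valued functions on a lattice rectangle with side lengths between $L$ and $2L$. The matrix $X_x=\langle f_x,g_x\rangle$ satisfies*
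$$\|X\|_*\le\sqrt r\,|X|+8\big(|\partial_2f||g|+|f||\partial_1g|+L|\partial_2f||\partial_1g|\big).$$

*Proof.* Expand in orthonormal cosine bases:
$$f_x=\sum_j\phi_j(x_1)\psi_j(x_2),\qquad g_x=\sum_k\phi'_k(x_2)\psi'_k(x_1).$$
The basis functions are bounded by $\sqrt{2/L}$, and the $j$th eigenvalue of the path Laplacian is at least $(j/L)^2$. By Cauchy–Schwarz, $\sum_{j\ge1}|\phi_j|\le2L|\partial_2f|$ and $\sum_{k\ge1}|\phi'_k|\le2L|\partial_1g|$. Also $|\phi_0|\le|f|$ and $|\phi'_0|\le|g|$. Now
$$X_x=\sum_{j,k}\big\langle\psi'_k(x_1)\phi_j(x_1),\ \psi_j(x_2)\phi'_k(x_2)\big\rangle .$$
The $(j,k)$ term has rank at most $r$ and nuclear norm at most $(2/L)|\phi_j||\phi'_k|$.

The first $r$ singular values of $X$ sum to at most $\sqrt r|X|$. By Weyl's inequality, the others sum to at most the nuclear norm of $X$ minus its $(0,0)$ term. Summing over $(j,k)\ne(0,0)$ gives the claim. ∎

### D.2 Lower bounds

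We may assume $|\xi|^2+|\nu|^2\le Kn$. Consider any feasible point, at any level $r$, with $F\le6n$. Apply Lemma 2 on each patch $x$, and let $m_x=|w|$ and $\delta_x=|\Delta|$ on that patch. Then
$$\sum_xm_x^2\le Kn,\qquad\sum_x\delta_x^2\le Kn/\kappa,\qquad\delta_x\le K.\tag{9}$$

**Rotational cost.** For an edge $e=(x,j)$ leaving the root of a patch, Lemma 2(c) gives
$$\kappa|Y_j-Y_x\tilde R_e|^2\ge\kappa|Y_x^{\mathsf T}Y_j-\tilde R_e|^2\ge\nu_e^2-K\nu_e\sqrt\kappa(\sigma m_x+\delta_x^2).$$
Sum over those edges with $\nu_e\le\kappa^{1/4}$. Outside an exceptional event, the first terms total at least $(3-\eta/4)n$. By (9) and $\sigma\le1/\kappa$, the errors total at most $K\kappa^{-1/4}n$. Hence
$$F_{\rm rot}\ge(3-\eta/2)n.\tag{10}$$

**Translational cost.** Define
$$\zeta_e=Y_i^{\mathsf T}w_e,\quad f_x=(Y_{x+e_1}-Y_x)e_1,\quad g_x=(Y_{x+e_2}-Y_x)e_2,\quad X_x=\sigma^{-1}\langle f_x,g_x\rangle .$$
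On patch $x$, the arrays $\zeta$ and $U^{\mathsf T}w$ differ by $O(\delta_xm_x)$. Lemma 2(a,b) therefore gives, for each side stress $\omega$ in the patch and for its corner stress $\omega_x$,
$$\langle\omega,\zeta\rangle=O(\delta_xm_x),\qquad\langle\omega_x,\zeta\rangle=X_x+O(\delta_xm_x).\tag{11}$$
In particular $|X|^2\le Kn$. The differences $f_{x+e_2}-f_x$ and $g_{x+e_1}-g_x$ are linear functions of $\Delta$ on patch $x$ that vanish on folds. By Lemma 2(b) and (9),
$$|\partial_2f|^2+|\partial_1g|^2\le K\sigma^2n,\qquad|f|^2+|g|^2\le Kn/\kappa.\tag{12}$$

In each tile contained in the grid, project $\xi$ onto the span of that tile's side and corner stresses. Write the combined projection as $\hat\xi=\sum_\omega\mu_\omega\omega$. Since the tiles have fixed size and disjoint edge sets, $\mu$ is a centered Gaussian vector with covariance at most $KI$. Each tile contributes $3b^2-4b+1$ dimensions. We may therefore assume
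$$|\hat\xi|^2\ge(3-\eta/4)n,\qquad\sum_\omega\mu_\omega^4\le Kn .$$
Since $\zeta_e-\xi_e=Y_i^{\mathsf T}\rho_e$,
$$|\rho|^2\ge|\zeta-\xi|^2\ge|\hat\xi|^2-2\langle\hat\xi,\zeta\rangle.\tag{13}$$

Let $\mu_x$ be the coefficient of $\omega_x$, or zero if that stress was not used. Treating the cases $|\mu_\omega|\le\kappa^{1/4}$ and $|\mu_\omega|>\kappa^{1/4}$ separately gives $|\mu_\omega|\delta_x\le\kappa^{1/4}\delta_x+K\kappa^{-1/4}\mu_\omega^2$. By (9), (11) and Cauchy–Schwarz,
$$\langle\hat\xi,\zeta\rangle\le\sum_x\mu_xX_x+K\kappa^{-1/4}n.\tag{14}$$

If we repeat this argument with side stresses only, the sum in (14) is absent, and each tile contributes $2b(b-1)$ dimensions. This gives $|\rho|^2\ge(2-\eta/2)n$ at every level. With (10), it proves $p^*_{\rm SDP}\ge(5-\eta)n$.

Now suppose $r\le\varepsilon^2r_*$, and put $L=\lfloor\varepsilon r_*\rfloor$. Partition the patch indices into rectangles with side lengths between $L$ and $2L$. On each rectangle the matrix $(\mu_x)$ has operator norm at most $K\sqrt L$, except with probability $e^{-L}$. This follows from the covariance bound and a union bound over $\frac14$-nets of the two unit spheres. Call a rectangle *bad* if the norm bound fails.

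By Cauchy–Schwarz, the expected sum of $\mu_x^2$ over bad rectangles is at most $Ke^{-L/2}n$. Outside an exceptional event, these rectangles thus contribute at most $Ke^{-L/4}n$ to $\sum_x\mu_xX_x$.

On the other rectangles, use the duality of the operator and nuclear norms, followed by Lemma 3. There are at most $n/L^2$ rectangles, so (12) and Cauchy–Schwarz give
$$\sum_x\mu_xX_x\le Kn\Big(\sqrt{r/L}+\sqrt{L/\kappa}+\sigma L^{3/2}+e^{-L/4}\Big)\le K\sqrt\varepsilon\,n .$$
For small $\varepsilon$, (13) and (14) now give $|\rho|^2\ge(3-\eta/2)n$. With (10), this proves $p_r^*\ge(6-\eta)n$.

### D.3 Upper bounds

Extend $\xi$ to the infinite grid by independent Gaussians. With $E=e_1e_2^{\mathsf T}+e_2e_1^{\mathsf T}$, consider on each tile the space of edge arrays
$$D(u,\Theta)_e+\tfrac12W_xEa_e,\qquad e=(x,j),$$
where $u$ vanishes on the boundary of the tile and the scalars $W_x$ sum to zero along each of its horizontal rows.

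This parametrization is injective. If the array vanishes, then $u$ is affine on cells, so it is a function of $x_1$ plus a function of $x_2$. The boundary condition gives $u=0$, and then $\Theta=0$ and $W=0$. The space therefore has dimension $4b^2-5b+2$ inside $\mathbb R^{6b^2}$.

Let $\check\xi$ be the tilewise projection of $\xi$ onto this space, and let $u,\Theta,W$ be its parameters. They are Gaussian with bounded variances, and independent across tiles. We may assume that, summing over the edges of $\mathcal G_s$,
$$|\xi-\check\xi|^2+|\nu|^2\le(5+\eta/2)n.\tag{15}$$

If we impose $W=0$, the dimension is $3b^2-4b+2$, and (15) holds with $6$ in place of $5$. The planar poses $(x+\sigma u_x,e^{\sigma\Theta_x})$ then have $\rho_e=\check\xi_e-\xi_e+O(\sigma)$, and weighted rotational residual at most $\nu_e+O(\sigma\sqrt\kappa)$, with errors measured in $L^2(\mathbb P)$. Markov's inequality gives $p^*_{\rm MLE}\le(6+\eta)n$.

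It remains to realize the shear $W$ by folding. In the spirit of Nash's corrugations [19], we fix one family of folds and solve linearly for the other. Set
$$\gamma=\varepsilon/\sqrt\kappa,\qquad\ell=\lceil\kappa/\varepsilon^4\rceil .$$
If $\tau/\kappa^3$ is large enough, then
$$\frac1{\gamma\sqrt\ell}\le\varepsilon,\qquad\frac{\sigma\sqrt\ell}{\gamma^2}\le\varepsilon.\tag{16}$$

Let $\mathbf e_k$ be the standard basis of $\mathbb R^{2\ell}$, indexed modulo $2\ell$, and let $\chi(z)=\max(1-|z|,0)$. Let $V_x$ be the sum of $W$ over the cells to the left of $x$ in the same row of its tile. Since the row sums vanish, $\partial_1V=W$ everywhere. Define
$$H_x=\frac\sigma\gamma\sum_{k\in\mathbb Z}\chi\Big(\frac{k-x_2}{\ell}\Big)V_{(x_1,k)}\mathbf e_k,\qquad\Phi_x=\partial_1H_x,\qquad\Gamma_x=\gamma\mathbf e_{x_2}.$$
Then $\langle\Phi_x,\Gamma_x\rangle=\sigma W_x$.

The following estimates hold in $L^4(\mathbb P)$. Since $\chi$ is Lipschitz,
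$$\partial_2H_x=O\big(\sigma/(\gamma\sqrt\ell)\big)=O(\varepsilon\sigma).$$
The quantity $(\gamma/\sigma)^2|\Phi_x|^2$ is a sum of $O(\ell)$ independent tile contributions with bounded moments. It is therefore within $O(\sqrt\ell)$ of its mean. That mean is $b$-periodic in $x_2$ and changes by $O(1)$ at each step. Putting $c(x_1)=\mathbb E|\Phi_{(x_1,0)}|^2$, we obtain from (16)
$$|\Phi_x|^2=c(x_1)+O(\varepsilon\sigma),\qquad c(x_1)\le K\varepsilon^2\gamma^2\le\gamma^2 .$$

Let $J_x=\operatorname{diag}\big(\sqrt{1-c(x_1)},\sqrt{1-\gamma^2}\big)$. Its first entry depends only on $x_1$ and its second is constant. Hence there are points $z_x\in\mathbb R^2$ with $z_j-z_x=J_xa_e$ on every edge. For every pose $x$, set
$$t_x=\begin{pmatrix}z_x+\sigma u_x\\ H_x+\gamma\sum_{0\le k<x_2}\mathbf e_k\end{pmatrix},\qquad \hat Y_x=\begin{pmatrix}J_x+\sigma(\Theta_x-\frac12W_xE)\\ \Phi_x\quad\Gamma_x\end{pmatrix}.$$
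In $\hat Y_x^{\mathsf T}\hat Y_x$, the term $-\sigma W_xE$ from the upper block cancels the term $\sigma W_xE$ from the lower block. Thus $\hat Y_x^{\mathsf T}\hat Y_x=I+O(\varepsilon\sigma)$.

Let $Y_x$ be a matrix with orthonormal columns nearest to $\hat Y_x$. Comparing singular values gives
$$|Y_x-\hat Y_x|\le|\hat Y_x^{\mathsf T}\hat Y_x-I|=O(\varepsilon\sigma).$$
Moreover $Y_x=\binom I0+O(\gamma)$.

On an edge $e=(x,j)$, the vector $t_j-t_x-\hat Y_xa_e$ has upper block $\sigma\check\xi_e$. Its lower block is $0$, $\partial_2H_x$ or $\partial_2H_{x+e_1}$. Therefore, in $L^2(\mathbb P)$,
$$\rho_e=\binom{\check\xi_e-\xi_e}{0}+O(\varepsilon),\qquad\sqrt\kappa\,|Y_j-Y_x\tilde R_e|\le\nu_e+O(\varepsilon).$$
By (15) and Markov's inequality, $p^*_{2\ell+2}\le(5+\eta)n$ for small $\varepsilon$.

Finally, $r\ge C_\eta r_*$ implies either $r\ge2\ell+2$ or $r\ge\sqrt{6n}$. In the second case $p_r^*=p^*_{\rm SDP}$ by the rank bound. In both cases $p_r^*\le p^*_{2\ell+2}\le(5+\eta)n$. ∎
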